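# Gaussian Universality with Random Labels Beyond Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerace, Krzakala, Loureiro, Stephan and Zdeborová proved that a perceptron trained on random labels with a convex loss reaches the same minimal risk on a homogeneous Gaussian mixture as on a single Gaussian. They conjectured the same for non-convex losses, in particular for the 0/1 loss behind the Rademacher complexity. We prove the conjecture for the 0/1 loss, with a finite-size bound that does not depend on the means, the covariance or the dimension. We also prove it, with and without regularization, for a class of losses that contains the sigmoid, the symmetric ramp and non-linear least squares. The means can be arbitrarily large, and their number can be any $o(n)$. Finally, we show that the conjecture is false for general non-convex losses, even bounded monotone ones. For the spherical perceptron with margin $\kappa$, universality holds at every load exactly when $\kappa\le0$.

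## I. Introduction

Fitting random labels with a hyperplane is one of the oldest problems in the statistical physics of learning [1, 2]. Above the storage capacity, the natural observable is the smallest achievable fraction of errors. This is a ground-state energy, and it determines the Rademacher complexity of linear classifiers [3]. It is usually computed for a single Gaussian cloud, while data in applications has many modes.

Gerace et al. [4] showed that the modes often do not matter. Take $n$ randomly labelled points in dimension $p$, with $n/p\to\alpha$, from a mixture of finitely many Gaussians with bounded means. For a convex symmetric loss, the limiting risk does not depend on the means. When the clouds share a covariance, it is therefore that of one Gaussian [4, Lemma 1, Theorems 3 and 4]. The proof matches two systems of replica-symmetric equations, whose validity and uniqueness come from convexity. The non-convex case is stated in [4] as a conjecture.

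Here we ask which non-convex losses can profit from the cluster structure. With random labels, the means add a field with a random sign to each margin. We show that for a broad class of losses such a field cannot lower the ground-state energy, whatever the level of replica symmetry breaking. The two models can then be compared without solving either of them.

### Summary of main results

a) Mean invariance and Gaussian universality hold at every positive regularization for all *admissible* losses, a class defined by elementary shape conditions (Theorem 1). The means only have to span $o(n)$ dimensions, and their norms are unrestricted.

b) Without regularization, a homogeneous mixture has the same minimal loss as i.i.d. standard Gaussian data (Theorem 2).

c) For the 0/1 loss and $K\le n$ homogeneous clouds, the minimal error and the Rademacher complexity are within $C\sqrt{(K/n)\log(en/K)}$ of their i.i.d. Gaussian values, for all $n$ and $p$. Universality also holds at negative margin (Theorem 3).

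d) Some condition on the loss is needed, both with and without regularization (Theorem 4). For three standard one-parameter families we locate the boundary exactly.

### Further related work

*Gaussian universality —* Pesce et al. [5] extended the reduction of [4] to teacher-generated labels, still for convex losses. Montanari and Saeed [6] allow non-convex losses, but require asymptotically Gaussian projections in every allowed direction. For a mixture this generally fails along the means. Dandi et al. [7] also allow non-convex losses and replace each component of a mixture by a Gaussian, keeping the means. The step we supply, from the Gaussian mixture to one cloud, comes after theirs. Failures of universality in convex problems are studied in [8, 9].

*Non-convex perceptrons —* Variational formulas for the free energy of spherical and Ising perceptrons with i.i.d. Gaussian patterns were recently obtained; see [10] and the account in [11]. Camilli et al. [12] give bounds for non-convex losses under arbitrary spherical priors, and an exact formula for mixture classification with convex losses. These results do not compare a mixture with a single cloud. West and Saad [13] predicted with the replica method that, at positive margin and high load, a non-zero threshold is favourable even for unbiased labels. Our counterexamples use the same mechanism.

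*Techniques —* The formula for the density of a Gaussian maximum comes from the anti-concentration literature [14]. The perturbation argument and the structure theory of overlaps are taken from Panchenko [15, 16]. Using them to evaluate the effect of one extra pattern is also a step of [12]. The diffusion attached to the Parisi equation appears in [17], and reflection coupling in [18]. Our contribution is the comparison between models with and without symmetric fields (Propositions 1 and 2), and the reduction of mixtures to that comparison.

## II. Setting, notation, and admissible losses

The labels $y_1,\dots,y_n$ are independent uniform signs. The inputs are
$$x_i=m_i+\Sigma_{c_i}^{1/2}z_i\in\mathbb R^p ,$$
where the $z_i\sim\mathcal N(0,I_p)$ are independent of each other and of the labels. The means $m_i$ and the indices $c_i\in\{1,\dots,J\}$ are deterministic, or random and independent of $(z,y)$. The data is *homogeneous* if all $\Sigma_c$ equal one matrix $\Sigma$.

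We assume that all the means lie in a deterministic subspace $W$ of dimension at most $k$, with $1\le k\le n$. For a mixture of $K\le n$ clouds one can take $k=K$. Asymptotic statements refer to the regime
$$n/p\to\alpha\in(0,\infty),\qquad k=o(n),\qquad J\text{ fixed}.$$

We write $X=(x_i)$, $X^\circ=(\Sigma_{c_i}^{1/2}z_i)$ and $Z=(z_i)$. The notation $A\simeq B$ means $\mathbb E|A-B|\to0$. In that case one side converges in probability to a constant if and only if the other converges to the same constant.

A loss with the symmetry $\ell(t,y)=\ell(-t,-y)$ assumed in [4] has the form $\phi(yt)$. The minimal risk is
$$\mathcal R_\lambda(X)=\inf_{\theta\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\phi(y_i\,\theta\cdot x_i)+\frac\lambda2|\theta|^2 .$$
Let $\mathcal R_\lambda^\perp$ be the same infimum restricted to $\theta\in W^\perp$. It does not involve the means. The average cost of a score $t$ on a random label is
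$$\psi(t)=\tfrac12\big(\phi(t)+\phi(-t)\big).$$

**Definition.** A Lipschitz non-increasing function $\phi:\mathbb R\to[0,\infty)$ is *admissible* if, on $[0,\infty)$, $\phi$ is convex and $\psi$ is non-decreasing.

At negative margins the loss may have any number of inflection points, provided it is at least as steep at $-t$ as at $t$. Besides the hinge and logistic losses, the following non-convex losses are admissible:

- the sigmoid loss $\mathsf s(t)=1/(1+e^t)$;
- the non-linear least squares loss $\mathsf s(t)^2$;
- the generalized cross-entropy $(1-(1-\mathsf s(t))^q)/q$, for $0<q\le1$;
- the truncated hinge $\min\{(1-t)_+,1+a\}$ for $a\ge1$, where $a=1$ is the symmetric ramp.

For homogeneous data with invertible $\Sigma$, we also consider the minimal error at margin $\kappa$:
$$\mathcal E_\kappa(X)=\min_{\theta^\top\Sigma\theta=1}\ \frac1n\#\{i:\ y_i\,\theta\cdot x_i\le\kappa\}.$$
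For $Z$ the constraint is $|\theta|=1$. The case $\kappa=0$ is the 0/1 loss.

## III. The main theoretical results: one Gaussian suffices without convexity

We state the results here with the main ideas. Complete proofs are in the appendices.

### A. Mean invariance for admissible losses

**Theorem 1 (Non-convex Gaussian universality).** *Let $\phi$ be admissible and $\lambda>0$. Assume that $w^\top\Sigma_cw\le C_0|w|^2$ for all $c$ and all $w\in W^\perp$, with $C_0$ fixed. Then*
$$\mathcal R_\lambda(X)\simeq\mathcal R_\lambda^\perp\simeq\mathcal R_\lambda(X^\circ).$$
*In particular, a homogeneous mixture has asymptotically the same minimal risk as $\mathcal N(0,\Sigma)$.*

The covariances need not commute. They may have $o(n)$ arbitrarily large eigenvalues, since the corresponding eigenvectors can be added to $W$. Taking Gaussian $m_i\in W$ shows that a homogeneous mixture also matches the single Gaussian with the same *total* covariance. The training loss without the penalty is universal too, on average over $\lambda$ (Appendix D.1).

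*Proof sketch —* We split the minimizer into a low-dimensional part, which sees the means, and a remainder whose scores are independent of those of the first part. The first part acts as a symmetric field. After a small perturbation of the Gibbs measure, the effect of this field on one pattern is described by a solution of the Parisi equation. A reflection coupling shows that this equation preserves admissibility, so zero field is optimal. See Appendices C and D. ∎

### B. Admissible losses without regularization

**Theorem 2 (Universality at $\lambda=0$).** *Let the data be homogeneous, with any invertible $\Sigma$, and let $\phi$ be admissible. If $\phi$ is unbounded, assume $\alpha\ne2$. Then $\mathcal R_0(X)\simeq\mathcal R_0(Z)$.*

Unlike [4, Theorem 4], this does not require a minimizer to exist or to be unique.

*Proof sketch —* Weights with a bounded component in $W^\perp$ are treated as in Theorem 1. For the others the loss is bounded below by a multiple of an error count, to which the argument of the next subsection applies. See Appendix D.2. ∎

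### C. The 0/1 loss and the negative perceptron

**Theorem 3 (Universality of the minimal error).** *Let the data be homogeneous, with any invertible $\Sigma$.*

*(a) There is an absolute constant $C$ such that, for all $n$, $p$ and $1\le k\le n$,*
$$\mathbb E\,|\mathcal E_0(X)-\mathcal E_0(Z)|\le C\sqrt{\frac kn\log\frac{en}k}.$$

*(b) For every $\kappa<0$, $\mathcal E_\kappa(X)\simeq\mathcal E_\kappa(Z)$.*

Multiplying each input by a positive number does not change $\mathcal E_0$. Part (a) therefore also covers $x_i=m_i+s_i\Sigma^{1/2}z_i$ with arbitrary scales $s_i>0$ independent of $(z,y)$, such as heavy-tailed elliptical clouds.

*Proof sketch —* A new pattern raises the minimal number of errors exactly when every current minimizer violates it. This is an event about a Gaussian supremum. The density of that supremum is the Gaussian density times a non-decreasing function, so a symmetric field can only make the event more likely. See Appendix B. ∎

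## IV. Limits of universality

For $b>0$ and $\rho\in(0,1]$, let $X^{\rho,b}$ be the homogeneous mixture $x_i=b\,\eta_i\,\mathbf e_1+z_i$. Here $\mathbf e_1$ is the first basis vector, and the $\eta_i$ are i.i.d., equal to $\pm\rho^{-1/2}$ with probability $\rho/2$ each and to $0$ otherwise. Set $X^{0,b}=Z$. For fixed $b$, these models obey the scalings of [4].

**Theorem 4 (Counterexamples).**

*(a) Let $\phi\ge0$ be Lipschitz, with $\Delta:=\psi(0)-\inf\psi>0$. For all $\alpha,\varepsilon>0$ there are $\lambda,b>0$ such that, for $\rho\in\{0,\frac12,1\}$ and with probability tending to one,*
$$\big|\mathcal R_\lambda(X^{\rho,b})-(\psi(0)-\rho\Delta)\big|\le\varepsilon .$$
*The same holds for the training loss of any minimizer, without the penalty.*

*(b) There is a bounded, Lipschitz, non-increasing $\phi$ such that $\liminf\mathbb E[\mathcal R_0(Z)-\mathcal R_0(X^{1,b})]>0$ for all large $\alpha$ and $b$.*

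*(c) For every $\kappa>0$, $\liminf\mathbb E[\mathcal E_\kappa(Z)-\mathcal E_\kappa(X^{1,b})]>0$ for all large $\alpha$ and $b$.*

The proof is in Appendix E. In (a), the mixtures with $\rho=\frac12$ and $\rho=1$ have the same mean and total covariance. Hence no Gaussian chosen from the first two moments can match both.

*Sharp thresholds —* By (a), the condition $\psi\ge\psi(0)$ is necessary for the conclusion of Theorem 1. For three families, the positive and negative results meet. Universality holds for all values of the remaining parameters:

- for the minimal error $\mathcal E_\kappa$, if and only if $\kappa\le0$;
- for the shifted sigmoid $\mathsf s(t-\kappa)$, if and only if $\kappa\le0$;
- for the truncated hinge with parameter $a\ge0$, if and only if $a\ge1$.

Indeed, the shifted sigmoid is admissible for $\kappa\le0$, and its $\psi$ is strictly decreasing on $[0,\infty)$ for $\kappa>0$. The truncated hinge with $a<1$ has $\psi(1)=(1+a)/2<\psi(0)$.

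*Rademacher complexity —* Let $\mathrm{Rad}_n=\mathbb E\sup_\theta\frac1n\sum_iy_i\operatorname{sign}(\theta\cdot x_i)$, the supremum being over hyperplanes that avoid the sample. Then $\mathrm{Rad}_n=1-2\,\mathbb E\,\mathcal E_0$. Theorem 3(a) thus gives the universality of the Rademacher complexity of homogeneous mixtures conjectured in [4].

## V. Conclusion

With random labels, a homogeneous mixture can be replaced by one Gaussian for the 0/1 loss and for many usual non-convex surrogates. Ground-state computations for Gaussian patterns therefore apply to such mixtures. The replacement can fail once the loss prefers a confident random guess to a zero score.

Our sufficient and necessary conditions do not coincide for every loss. For example, the square loss is covered by [4] but is not admissible. A complete characterization remains open.

## Appendix A: Preliminaries

In Appendices B–D we condition on $(m_i,c_i)_i$. No estimate depends on their values. The vectors $g_i=y_iz_i$ are i.i.d. standard Gaussian and independent of $y$. The matrix $G$ with rows $g_i$ satisfies $\mathbb E\|G\|^2\le C(n+p)$ in operator norm. We write $yh$ for the entrywise product and $L$ for the Lipschitz constant of $\phi$.

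*Concentration.* Let $F_1,\dots,F_P$ be functions of at most $n$ independent variables, each changing by at most $D/n$ when one variable is changed. McDiarmid's exponential moment bound gives
$$\mathbb E\min_jF_j\ge\min_j\mathbb EF_j-D\sqrt{\log P/(2n)}.\tag{1}$$

*Rounding.* A family of $M\ge k$ affine functions on $\mathbb R^k$ realizes at most $\sum_{j\le k}2^j\binom Mj\le(2eM/k)^k$ sign vectors in $\{-,0,+\}^M$. Let $B$ be a positive multiple of $\delta>0$, and set
$$[t]=\operatorname{sign}(t)\min\{\delta\lfloor|t|/\delta\rfloor,B\}.$$
For $h\in\mathbb R^n$, the entrywise rounding $[h]$ is determined by the signs of the $2nB/\delta$ functions $h_i\pm j\delta$, $1\le j\le B/\delta$. So every subspace $V\subset\mathbb R^n$ of dimension at most $k$ satisfies
$$\#\{[h]:h\in V\}\le\big(4enB/(\delta k)\big)^k.\tag{2}$$

*Convexity.* Let $f,\bar f$ be convex and $\delta>0$. Comparing derivatives with difference quotients gives, wherever the derivatives exist,
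$$|f'(t)-\bar f'(t)|\le\bar f'(t+\delta)-\bar f'(t-\delta)+\frac1\delta\sum_{t'\in\{t,\,t\pm\delta\}}|f(t')-\bar f(t')|.\tag{3}$$

## Appendix B: Symmetric fields and the number of errors

### 1. One pattern

**Lemma 1.** *Let $\mathcal A$ be a non-empty set of unit vectors, $g$ a standard Gaussian vector, and $M=\sup_{\sigma\in\mathcal A}\sigma\cdot g$. For $\kappa'\le\kappa\le0$ and $h\in\mathbb R$,*
$$\tfrac12\big[\mathbb P(M\le\kappa'+h)+\mathbb P(M\le\kappa'-h)\big]\ \ge\ \mathbb P(M\le\kappa')\ \ge\ \mathbb P(M\le\kappa)-(\kappa-\kappa').$$

*Proof.* By taking increasing finite subsets with dense union, we may assume $\mathcal A$ finite. Ties then have probability zero. Conditioning on $\sigma\cdot g=t$ shows that $M$ has density $\mathsf n(t)\pi(t)$, where $\mathsf n$ is the standard Gaussian density and
$$\pi(t)=\sum_{\sigma\in\mathcal A}\mathbb P\Big(\big(\sigma'-(\sigma\cdot\sigma')\sigma\big)\cdot g\le(1-\sigma\cdot\sigma')\,t\ \text{ for all }\sigma'\in\mathcal A\setminus\{\sigma\}\Big).$$
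The function $\pi$ is non-decreasing, because $\sigma\cdot\sigma'\le1$. Also $\mathsf n(\kappa'+s)\ge\mathsf n(\kappa'-s)$ for $s\ge0$. So the density at $\kappa'+s$ is at least the density at $\kappa'-s$. Integrating over $0\le s\le|h|$ proves the first inequality.

Next, $1\ge\int_0^\infty\mathsf n\pi\ge\pi(0)/2$. The density is thus at most $2\mathsf n(0)<1$ on $(-\infty,0]$, which proves the second. ∎

### 2. All patterns

For a non-zero subspace $U\subset\mathbb R^p$, a subspace $V\subset\mathbb R^n$ and $t\in\mathbb R^n$, define
$$N_U(t)=\min_{w\in U,\,|w|=1}\frac1n\#\{i:w\cdot g_i\le t_i\},\qquad Q_{U,V}(\kappa)=\min_{h\in V}N_U(\kappa-yh).$$
Scalars are identified with constant vectors.

**Proposition 1.** *Let $V$ have dimension at most $k$ and be independent of $\big(y,(w\cdot g_i)_{w\in U,i\le n}\big)$. For $\kappa\le0$ and $\tau\ge0$, the variable $N_U(\kappa)-Q_{U,V}(\kappa-\tau)$ is non-negative. Its expectation is at most $\tau+\varepsilon_n$, where*
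$$\varepsilon_n=C\sqrt{\frac kn\log\frac{en}k}+C\frac{kp}{n^2}.$$

*Proof.* Non-negativity follows by taking $h=0$. For the expectation we may treat $V$ as deterministic. Set $\delta=\sqrt{k/n}$, $B=\delta\lceil n/k\rceil$ and $\kappa'=\kappa-\tau-\delta$.

Let $\mathcal A_i$ be the set of minimizers when constraint $i$ is omitted. Restoring that constraint increases the minimal count by exactly
$$\mathbf 1\Big\{\sup_{w\in\mathcal A_i}w\cdot g_i\le t_i\Big\}.$$
Fix a deterministic $h$, and change the thresholds from $\kappa'-y_ih_i$ to $\kappa$ one at a time. At step $i$, the objects $\mathcal A_i$, $g_i$ and $y_i$ are independent. Lemma 1 therefore gives
$$\mathbb EN_U(\kappa'-yh)\ge\mathbb EN_U(\kappa)-\tau-\delta.\tag{4}$$

Now suppose that $|w\cdot g_i|<B$ and $w\cdot g_i+y_i[h_i]\le\kappa'$. We claim that $w\cdot g_i+y_ih_i\le\kappa-\tau$. If $|h_i|<B$, this follows from $|h_i-[h_i]|\le\delta$. Otherwise $\kappa'\le0$ forces $y_i[h_i]=-B\ge y_ih_i$, and the claim again holds.

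A unit vector $w$ has at most $\|G\|^2/B^2$ indices with $|w\cdot g_i|\ge B$. Hence
$$Q_{U,V}(\kappa-\tau)\ge\min_{h\in V}N_U(\kappa'-y[h])-\frac{\|G\|^2}{nB^2}.$$
By (2), the minimum is over at most $(8en^2/k^2)^k$ vectors $[h]$. Apply (1) with $D=1$ to the pairs $(g_i,y_i)$. Then use (4) and $B^2\ge n/k$. ∎

### 3. Proof of Theorem 3

Multiplying the inputs by $\Sigma^{-1/2}$ preserves the dimension of $W$, so we assume $\Sigma=I$. Put $U=W^\perp$.

(a) If $p\ge n$, the inputs are almost surely linearly independent and both errors vanish.

Suppose next that $W=\mathbb R^p$, so that $p\le k$. Comparing a generic $\theta$ with $-\theta$ gives $\mathcal E_0\le\frac12$. Given the inputs, there are at most $(2en/k)^k$ sign vectors $(\operatorname{sign}\theta\cdot x_i)_i$, each with expected error at least $\frac12$. By (1), both errors are within the required $L^1$ distance of $\frac12$.

In the remaining case $p<n$ and $U\neq\{0\}$. Let $V=\{(v\cdot x_i)_i:v\in W\}$. It depends only on the projections of the $z_i$ on $W$, so Proposition 1 applies. For $\theta=v+w$ with $v\in W$ and $w\in U$,
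$$y_i\,\theta\cdot x_i=w\cdot g_i+y_i\,v\cdot x_i .\tag{5}$$
A small perturbation of $\theta$ keeps positive margins positive. We may thus assume $w\ne0$ and rescale to $|w|=1$, which shows $\mathcal E_0(X)=Q_{U,V}(0)$. Therefore $\mathbb E|\mathcal E_0(X)-N_U(0)|\le\varepsilon_n$. The same bound holds for $Z$, with the same $U$, and (a) follows.

(b) Take $V_1=\{(\theta\cdot m_i)_i:\theta\in\mathbb R^p\}$, which has dimension at most $k$. Then $\mathcal E_\kappa(X)\ge Q_{\mathbb R^p,V_1}(\kappa)$ and $\mathcal E_\kappa(Z)=N_{\mathbb R^p}(\kappa)$. Proposition 1 gives $\mathbb E(\mathcal E_\kappa(Z)-\mathcal E_\kappa(X))_+\to0$.

Both errors are at most $N_U(\kappa)$. It therefore remains to show that $\mathbb E[N_U(\kappa)-\mathcal E_\kappa(Z)]\to0$.

Fix $a\in(0,1)$. Applying an independent uniform rotation to $Z$ preserves its law and sends a chosen minimizer to a uniform unit vector. By Markov's inequality, with probability at least $1-k/(pa)$, the problem for $Z$ has a minimizer $v+w$ with $|v|^2\le a$. On this event, dividing by $|w|\ge\sqrt{1-a}$ gives
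$$\mathcal E_\kappa(Z)\ge Q_{U,V_2}\big(\kappa/\sqrt{1-a}\big),\qquad V_2=\{(v\cdot z_i)_i:v\in W\}.$$
By Proposition 1,
$$\mathbb E[N_U(\kappa)-\mathcal E_\kappa(Z)]\le|\kappa|\big((1-a)^{-1/2}-1\big)+\varepsilon_n+\frac k{pa}.$$
Let $n\to\infty$ and then $a\to0$. ∎

## Appendix C: Symmetric fields and admissible losses

### 1. A class preserved by the Parisi equation

Let $\mathcal K$ be the set of smooth bounded functions $u$, with bounded derivatives of all orders, such that
$$0\le u'(t)\le u'(s)\qquad\text{whenever }|s|\le t.\tag{6}$$
Taking $s=-t$ and integrating gives
$$u(h)+u(-h)\le2u(0)\qquad(u\in\mathcal K,\ h\in\mathbb R).\tag{7}$$
For $\zeta>0$, $\tau\ge0$ and $\xi\sim\mathcal N(0,1)$, define
$$\mathsf T_{\zeta,\tau}u(x)=\frac1\zeta\log\mathbb Ee^{\zeta u(x+\sqrt\tau\xi)},\qquad\mathsf T_{0,\tau}u(x)=\mathbb Eu(x+\sqrt\tau\xi).$$

**Lemma 2.** *For $\zeta,\tau\ge0$, the operator $\mathsf T_{\zeta,\tau}$ maps $\mathcal K$ into $\mathcal K$.*

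*Proof.* The function $\Phi(r,x)=\mathsf T_{\zeta,\tau-r}u(x)$, $0\le r\le\tau$, is smooth and bounded, with bounded derivatives. It solves
$$\partial_r\Phi+\tfrac12\Phi''+\tfrac\zeta2(\Phi')^2=0,$$
where primes denote derivatives in $x$. Moreover $\Phi'\ge0$, since it is a weighted average of $u'$.

Let $\mathsf B$ be a Brownian motion and let $d\mathsf X_r=\zeta\Phi'(r,\mathsf X_r)\,dr+d\mathsf B_r$. Differentiating the equation and applying Itô's formula shows that $\Phi'(r,\mathsf X_r)$ is a martingale. Hence $\Phi'(0,\mathsf X_0)=\mathbb Eu'(\mathsf X_\tau)$.

Let $|s|\le t$. Start $\mathsf X$ at $t$ and a second solution $\tilde{\mathsf X}$ at $s$. Drive $\tilde{\mathsf X}$ by $-d\mathsf B$ until the two meet, and by $d\mathsf B$ afterwards, so that they then coincide. Before they meet, $\tilde{\mathsf X}_r<\mathsf X_r$, and the noises cancel in the sum:
$$\mathsf X_r+\tilde{\mathsf X}_r=t+s+\zeta\int_0^r\big(\Phi'(a,\mathsf X_a)+\Phi'(a,\tilde{\mathsf X}_a)\big)\,da\ge0.$$
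So either $\tilde{\mathsf X}_\tau=\mathsf X_\tau$ or $|\tilde{\mathsf X}_\tau|\le\mathsf X_\tau$. In both cases $u'(\mathsf X_\tau)\le u'(\tilde{\mathsf X}_\tau)$. Taking expectations proves (6) for $\Phi(0,\cdot)$. ∎

### 2. Positive temperature

We use two known facts. A *cascade array* is built from the weights $(\nu_\gamma)_{\gamma\in\mathbb N^d}$ of a Ruelle probability cascade with parameters $0<\zeta_1<\dots<\zeta_d<1$, and from numbers $0\le q_0\le\dots\le q_d\le1$. One samples $\gamma^1,\gamma^2,\dots$ independently from $\nu$, and sets $R_{aa}=1$ and $R_{ab}=q_{\gamma^a\wedge\gamma^b}$ for $a\ne b$. Here $\gamma\wedge\gamma'$ is the length of the common prefix.

**Fact 1** ([15]; [16, Chapter 2], with the Dovbysh–Sudakov representation). Let $(R_{ab})_{a,b\ge1}$ be a random positive semidefinite array with unit diagonal, whose law is invariant under finite permutations of the indices. Suppose that it satisfies the Ghirlanda–Guerra identities
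$$l\,\mathbb E[\Xi R_{1,l+1}^j]=\mathbb E[\Xi]\,\mathbb E[R_{12}^j]+\sum_{a=2}^l\mathbb E[\Xi R_{1a}^j]\tag{8}$$
for all $l\ge2$, $j\ge1$ and continuous functions $\Xi$ of $(R_{ab})_{a,b\le l}$. Then $R$ is a limit of cascade arrays in finite-dimensional distributions.

**Fact 2** ([16, Theorem 2.9]). Let $(\xi_\gamma)$ be centered Gaussian with covariance $q_{\gamma\wedge\gamma'}$, independent of $\nu$. For bounded measurable $f$,
$$\mathbb E\log\sum_\gamma\nu_\gamma e^{f(h+\xi_\gamma)}=\mathsf T_{0,q_0}\mathsf T_{\zeta_1,q_1-q_0}\cdots\mathsf T_{\zeta_d,q_d-q_{d-1}}f(h).$$

**Lemma 3.** *Fix $u\in\mathcal K$ and $B<\infty$. For a non-empty finite set $\mathcal A$ of unit vectors, a function $H:\mathcal A\to\mathbb R$, a set $I\subset\{1,\dots,n\}$ and $h\in[-B,B]^n$, let*
$$\mathcal Z(h)=\sum_{\sigma\in\mathcal A}\exp\Big(H(\sigma)+\sum_{i\in I}u(\sigma\cdot g_i+y_ih_i)\Big).$$
*Then $\mathbb E\log\mathcal Z(h)\le\mathbb E\log\mathcal Z(0)+o(n)$, uniformly in $\mathcal A,H,I,h$.*

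*Proof. Step 1: reduction to one pattern.* Let $Y_1,Y_2,\dots$ be centered Gaussian processes on $\mathcal A$ with covariances $(\sigma\cdot\sigma')^j$, independent of each other and of the data. Put $s_j=2^{-j}n^{1/3}$. For $\omega\in[0,3]^{\mathbb N}$, add $\sum_js_j\omega_jY_j(\sigma)$ to the exponent. By Jensen's inequality this changes $\mathbb E\log\mathcal Z$ by $O(n^{2/3})$. Let $\mathbb E_\omega$ denote the average over independent uniform $\omega_j\in[1,2]$.

Switch on the fields one at a time. Step $i$ changes the perturbed value of $\mathbb E_\omega\mathbb E\log\mathcal Z$ by $\mathbb E_\omega D$, where
$$D=\tfrac12\big(\Lambda(h_i)+\Lambda(-h_i)\big)-\Lambda(0),\qquad\Lambda(t)=\mathbb E\log\big\langle e^{u(\sigma\cdot g_i+t)}\big\rangle.$$
Here $\langle\cdot\rangle$ is the perturbed Gibbs average without pattern $i$, so it is independent of $g_i$.

It suffices to show that $\mathbb E_\omega D\le o(1)$, uniformly over all such systems. Suppose instead that $\mathbb E_\omega D\ge2c>0$ along a sequence of systems with $n\to\infty$.

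*Step 2: the identities (8).* We follow [16, Section 3.2]. Write $R_{ab}=\sigma^a\cdot\sigma^b$ for replicas drawn from $\langle\cdot\rangle$. Fix $j$. Let $f$ be the logarithm of the partition function of $\langle\cdot\rangle$, as a function of $\omega_j$, and let $\bar f=\mathbb Ef$.

Bounded differences in the patterns and Gaussian concentration in the $Y$'s give $\mathbb E|f-\bar f|\le\chi:=C\sqrt n$, with $C$ depending only on $u$. Differentiation and Gaussian integration by parts give
$$f'=s_j\langle Y_j\rangle,\qquad f''=s_j^2\big\langle(Y_j-\langle Y_j\rangle)^2\big\rangle,\qquad\bar f'=s_j^2\omega_j\big(1-\mathbb E\langle R_{12}^j\rangle\big)\in[0,6s_j^2].$$
Hence $\int_1^2\mathbb E\langle(Y_j-\langle Y_j\rangle)^2\rangle\,d\omega_j\le6$. Applying (3) with $\delta=\sqrt\chi/s_j\to0$ also gives
$$\int_1^2\mathbb E|f'-\bar f'|\,d\omega_j\le12\delta s_j^2+3\chi/\delta=15s_j\sqrt\chi.$$
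Therefore $d_j:=s_j^{-1}\mathbb E\langle|Y_j-\mathbb E\langle Y_j\rangle|\rangle$ satisfies
$$\mathbb E_\omega d_j\le(\sqrt6+15\sqrt\chi)/s_j\to0.$$

Since $D$ is bounded, the set of $\omega$ with $D\ge c$ has probability bounded away from zero. We can thus choose $\omega=\omega(n)$ such that $D\ge c$ and $\sum_j2^{-j}\min(d_j,1)\to0$. Pass to a subsequence along which $h_i\to h_*$ and the overlap array converges in law under $\mathbb E\langle\cdot\rangle$.

For $|\Xi|\le1$, Gaussian integration by parts gives
$$\frac{\mathbb E\langle\Xi\,Y_j(\sigma^1)\rangle-\mathbb E\langle\Xi\rangle\,\mathbb E\langle Y_j\rangle}{s_j\omega_j}=\mathbb E\langle\Xi\rangle\,\mathbb E\langle R_{12}^j\rangle+\sum_{a=2}^l\mathbb E\langle\Xi R_{1a}^j\rangle-l\,\mathbb E\langle\Xi R_{1,l+1}^j\rangle.$$
The left side is at most $d_j$ in absolute value. So the limiting array satisfies (8). By Fact 1, it is also the limit of a sequence of cascade arrays.

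*Step 3: the sign of $D$.* The variable $\langle e^{u(\sigma\cdot g_i+t)}\rangle$ lies in a fixed compact subinterval of $(0,\infty)$. Its $l$-th moment is $\mathbb E\langle\Psi_l(R,t)\rangle$, where
$$\Psi_l(R,t)=\mathbb E\exp\sum_{a\le l}u(\xi_a+t),\qquad(\xi_a)_{a\le l}\sim\mathcal N\big(0,(R_{ab})_{a,b\le l}\big).$$
The function $\Psi_l$ is bounded and jointly continuous. For a cascade array, $\mathbb E\Psi_l(R,t)$ is the $l$-th moment of
$$\sum_\gamma\nu_\gamma\exp\big(\mathsf T_{1,1-q_d}u(t+\xi_\gamma)\big),$$
which lies in the same interval. By Fact 2, the expected logarithm of this variable is $\tilde u(t)$, where
$$\tilde u=\mathsf T_{0,q_0}\mathsf T_{\zeta_1,q_1-q_0}\cdots\mathsf T_{\zeta_d,q_d-q_{d-1}}\mathsf T_{1,1-q_d}u.$$

Approximate the logarithm uniformly by polynomials on that interval. It follows that $D$ has the same limit as $\frac12(\tilde u(h_*)+\tilde u(-h_*))-\tilde u(0)$ has along the sequence of cascades. Each $\tilde u$ belongs to $\mathcal K$ by Lemma 2, so this limit is at most $0$ by (7). This contradicts $D\ge c$. ∎

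### 3. Ground states

**Proposition 2.** *Fix an admissible $\phi$ and $S\in(0,\infty)$. Let $\Theta\subset\mathbb R^p$ be non-empty, with $|\Sigma_c^{1/2}w|\le S$ for all $w\in\Theta$ and all $c$. For $r:\Theta\to[0,\infty)$, set*
$$F(h)=\inf_{w\in\Theta}\ \frac1n\sum_i\phi\big(w^\top\Sigma_{c_i}^{1/2}g_i+y_ih_i\big)+r(w).$$
*Let $V\subset\mathbb R^n$ be a subspace of dimension at most $k=o(n)$, independent of $\big(y,(w^\top\Sigma_{c_i}^{1/2}g_i)_{w\in\Theta,i\le n}\big)$. Then*
$$\mathbb E\Big[F(0)-\inf_{h\in V}F(h)\Big]\to0,$$
*uniformly in $\Theta$, $r$, $V$, $(\Sigma_c)$ and $(c_i)$.*

*Proof.* The bracket is non-negative, and we may treat $V$ as deterministic. The quantity
$$\Gamma=\sup_{w\in\Theta}\frac1n\sum_i\big(w^\top\Sigma_{c_i}^{1/2}g_i\big)^2\le JS^2\|G\|^2/n$$
has bounded expectation.

*Step 1: truncation.* Let $\phi_b$ agree with $\phi$ on $[-b,b]$ and be constant on $(-\infty,-b]$ and on $[b,\infty)$. It is admissible, and
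$$\phi_b(t)-\big(\phi(b)-\phi(+\infty)\big)\le\phi(t)\le\phi_b(t)+Lt^2/b.$$
The bracket for $\phi$ therefore exceeds that for $\phi_b$ by at most $\phi(b)-\phi(+\infty)+L\Gamma/b$. Since $b$ can be arbitrarily large, we may assume $\phi=\phi_b$.

*Step 2: finitely many fields.* Round with parameters $\delta$ and $B>b$. For $|a|\le B-b$ and any $t$, we have $|\phi(a+t)-\phi(a+[t])|\le L\delta$. The oscillation of $\phi$ is at most $2Lb$, so
$$\sup_h|F(h)-F([h])|\le L\delta+\frac{2Lb\,\Gamma}{(B-b)^2}.$$
This is as small as we like in expectation. For fixed $\delta$ and $B$, (2) leaves $e^{o(n)}$ rounded vectors. By (1), it suffices to prove
$$\mathbb EF(h)\ge\mathbb EF(0)-o(1),\qquad\text{uniformly over deterministic }h\in[-B,B]^n.\tag{9}$$

*Step 3: smoothing.* Statement (9) is stable under uniform approximation of $\phi$, so we may convolve $\phi$ with a narrow centered Gaussian density. By admissibility, $-\phi'$ is almost everywhere the sum of two non-negative functions. The first, $t\mapsto-\phi'(|t|)$, is a mixture of indicators of symmetric intervals. The second is supported on $(-\infty,0]$.

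The Gaussian smoothing of the indicator of a symmetric interval has the property required of $u'$ in (6). So does a Gaussian density centered at a non-positive point. We may thus assume $-\phi\in\mathcal K$.

*Step 4: one covariance at a time.* We remove the fields in $J$ stages. At stage $c$, let $I=\{i:c_i=c\}$. Condition on the patterns outside $I$ and absorb their losses into $r$. It remains to prove (9), uniformly in $r$, when the sum runs over $I$ only.

Fix $\varepsilon>0$ and an $(\varepsilon/S)$-net $\mathcal A$ of the unit sphere, with $\log|\mathcal A|\le C_\varepsilon p$. Replace each $\Sigma_c^{1/2}w$ by a point $\varrho\sigma$ at distance at most $2\varepsilon$, where $\sigma\in\mathcal A$ and $\varrho\in\{\varepsilon,2\varepsilon,\dots,\lceil S/\varepsilon\rceil\varepsilon\}$. This changes $F$ by at most $2\varepsilon L\|G\|/\sqrt n$. The new value is $\min_\varrho F_\varrho(h)$, where
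$$F_\varrho(h)=\min_{\sigma\in\mathcal A_\varrho}\ \frac1n\sum_{i\in I}\phi(\varrho\,\sigma\cdot g_i+y_ih_i)+r_\varrho(\sigma).$$
Here $\mathcal A_\varrho$ is the set of directions used with radius $\varrho$, and $r_\varrho(\sigma)$ is the infimum of $r$ over the $w$ sent to $\varrho\sigma$. Unused radii are discarded.

Fix $\beta>0$. Apply Lemma 3 with $u(t)=-\beta\phi(\varrho t)$, $H=-\beta nr_\varrho$ and fields $h/\varrho$. Since $0\le\log\mathcal Z+\beta nF_\varrho\le\log|\mathcal A|$, we get
$$\mathbb EF_\varrho(h)\ge\mathbb EF_\varrho(0)-\frac{C_\varepsilon p}{\beta n}-o(1).$$
The number of radii is bounded. By (1), the same inequality therefore holds for $\min_\varrho F_\varrho$. Letting $n\to\infty$, then $\beta\to\infty$, then $\varepsilon\to0$ proves (9). ∎

## Appendix D: From the mixture to a single Gaussian

For every $\lambda\ge0$ we have $\mathcal R_\lambda(X)\le\mathcal R_\lambda^\perp$. In both theorems it suffices to show that
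$$\mathbb E\big[\mathcal R_\lambda^\perp-\mathcal R_\lambda(X)\big]\to0.\tag{10}$$
Indeed, (10) then also applies to $X^\circ$, with the same $W$ and the same $\mathcal R_\lambda^\perp$.

### 1. Proof of Theorem 1

A minimizer $\theta$ exists. Comparison with $\theta=0$ gives $|\theta|\le S:=1+\sqrt{2\phi(0)/\lambda}$. Define the subspaces
$$W_0=W,\qquad W_{l+1}=W_l+\Sigma_1W_l+\dots+\Sigma_JW_l,$$
so that $\dim W_l\le(J+1)^lk$.

Fix an integer $M$. The spaces $W_{l+1}\cap W_l^\perp$ are mutually orthogonal. Hence, for some $l<M$,
$$\theta=v+v'+w,\qquad v\in W_l,\quad v'\in W_{l+1}\cap W_l^\perp,\quad w\in W_{l+1}^\perp,\quad|v'|\le S/\sqrt M.$$
The vector $v'$ lies in $W^\perp$. Deleting it therefore changes the average loss by at most
$$\mathrm{err}=LS\sqrt{JC_0/M}\,\|G\|/\sqrt n.$$

Let $F_l$ be the function of Proposition 2 for $\Theta=\{w\in W_{l+1}^\perp:|w|\le S\}$ and $r(w)=\lambda|w|^2/2$. Let $V_l=\{(v\cdot x_i)_i:v\in W_l\}$. Since $|w|\le|\theta|$ and $w\cdot m_i=0$,
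$$\mathcal R_\lambda(X)\ge\min_{l<M}\inf_{h\in V_l}F_l(h)-\mathrm{err},\qquad F_l(0)\ge\mathcal R_\lambda^\perp.$$

For $v\in W_l$ and $w\in W_{l+1}^\perp$ we have $w^\top\Sigma_cv=0$ for every $c$. The Gaussian families $(v^\top\Sigma_{c_i}^{1/2}z_i)_{v,i}$ and $(w^\top\Sigma_{c_i}^{1/2}z_i)_{w,i}$ and the labels are thus mutually independent. So Proposition 2 applies for each fixed $l$, and
$$\mathbb E\big[\mathcal R_\lambda^\perp-\mathcal R_\lambda(X)\big]\le\sum_{l<M}\mathbb E\Big[F_l(0)-\inf_{V_l}F_l\Big]+\mathbb E\,\mathrm{err}\le o(1)+\frac C{\sqrt M}.$$
Letting $M\to\infty$ proves (10). ∎

*The loss without the penalty.* The map $\lambda\mapsto\mathcal R_\lambda$ is concave, with values in $[0,\phi(0)]$ and slopes in $[0,\phi(0)/\lambda]$. Wherever it is differentiable, every minimizer has training loss $\mathcal L_\lambda=\mathcal R_\lambda-\lambda\,\partial_\lambda\mathcal R_\lambda$. Apply (3) to $-\mathcal R_\lambda(X)$ and $-\mathcal R_\lambda(X^\circ)$, and integrate. Letting $n\to\infty$ and then $\delta\to0$ gives
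$$\int_{\lambda_1}^{\lambda_2}\mathbb E\,|\mathcal L_\lambda(X)-\mathcal L_\lambda(X^\circ)|\,d\lambda\to0\qquad(0<\lambda_1<\lambda_2<\infty).$$

### 2. Proof of Theorem 2

We may assume $\Sigma=I$ and, after subtracting a constant, $\phi(+\infty)=0$. Let $U=W^\perp$ and $V=\{(v\cdot x_i)_i:v\in W\}$, and write $\theta=v+w$ as in (5). For fixed $S>0$, let $A$ and $A'$ be the infima of the loss over $|w|\le S$ and over $|w|>S$. Then $\mathcal R_0(X)=\min(A,A')$.

Proposition 2 with $r=0$ gives $\mathbb E(\mathcal R_0^\perp-A)_+\to0$. It remains to show that
$$\lim_{S\to\infty}\limsup_n\mathbb E(\mathcal R_0^\perp-A')_+=0.$$

Put $N=N_U(0)$ and $Q=Q_{U,V}(-S^{-1/2})$. If $|w|>S$, dividing (5) by $|w|$ shows that at least $nQ$ margins are at most $-\sqrt S$. Together with Proposition 1, this gives
$$A'\ge\phi(-\sqrt S)\,Q,\qquad Q\le N,\qquad\mathbb E(N-Q)\le S^{-1/2}+o(1).$$

*Bounded $\phi$.* Scaling up a minimizer of $N$ gives $\mathcal R_0^\perp\le\phi(-\infty)N$. Hence
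$$\mathbb E(\mathcal R_0^\perp-A')_+\le\phi(-\infty)-\phi(-\sqrt S)+\phi(-\infty)S^{-1/2}+o(1).$$

*Unbounded $\phi$.* By Cover's theorem [1], $n$ points in general position in $U$ admit exactly $2\sum_{j<\dim U}\binom{n-1}j$ linearly separable labellings. Note also that $\mathcal R_0^\perp\le\phi(0)$.

If $\alpha<2$, the labels are separable with probability tending to one, and on that event $\mathcal R_0^\perp=0$.

If $\alpha>2$, an exponentially small fraction of labellings is separable. A union bound over Hamming balls gives a constant $c>0$ with $\mathbb P(N\ge2c)\to1$. By Markov's inequality, $\mathbb P(Q<c)\le1/(c\sqrt S)+o(1)$. For large $S$, the event $Q\ge c$ implies $A'\ge\phi(0)\ge\mathcal R_0^\perp$. So $\mathbb E(\mathcal R_0^\perp-A')_+\le\phi(0)/(c\sqrt S)+o(1)$. ∎

## Appendix E: Proof of Theorem 4

(a) Removing the noise from the inputs changes the average loss at $\theta$ by at most $L|\theta|\,\|G\|/\sqrt n$. Moreover $\|G\|/\sqrt n\to C_\alpha:=1+\alpha^{-1/2}$ in probability.

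For $\rho>0$, the noiseless margins take only the values $0$ and $\pm t$, where $t=b\theta_1/\sqrt\rho$. By the law of large numbers and $\phi\ge0$, the noiseless loss equals
$$(1+o_{\mathbb P}(1))\big[(1-\rho)\psi(0)+\rho\psi(t)\big],$$
uniformly in $\theta$. For $\rho=0$ it equals $\psi(0)$.

A minimizer satisfies $|\theta|^2\le2\phi(0)/\lambda$. Its training loss is therefore at least
$$\psi(0)-\rho\Delta-LC_\alpha\sqrt{2\phi(0)/\lambda}-o_{\mathbb P}(1).$$
For the upper bound, choose $t_0$ with $\psi(t_0)\le\inf\psi+\varepsilon/2$. The risk at $\theta=t_0\sqrt\rho\,\mathbf e_1/b$ is at most
$$\psi(0)-\rho\Delta+\frac\varepsilon2+\frac{LC_\alpha|t_0|}b+\frac{\lambda t_0^2}{2b^2}+o_{\mathbb P}(1).$$
Taking first $\lambda$ and then $b$ large proves (a).

For (b) and (c), let $D_n$ be the largest difference, over affine halfspaces, between the empirical measure of the $g_i$ and the Gaussian measure. The standard bound for a class of VC dimension $p+1$ gives $\mathbb ED_n\le C\sqrt{(p+1)/n}$. Let $\xi\sim\mathcal N(0,1)$.

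(b) Let $\phi$ equal $2$ on $(-\infty,-2]$, $1$ on $[-1,0]$ and $0$ on $[1,\infty)$, with linear interpolation in between. Then $\psi\ge\frac12$, with equality only at $\pm1$, and $\psi=1$ outside $[-2,2]$. The function $s\mapsto\mathbb E\psi(s\xi)$ is continuous on $[0,\infty)$, exceeds $\frac12$, and tends to $1$. Its infimum $\psi_*$ thus exceeds $\frac12$.

The loss is a mixture of indicators of half-lines, with total mass $2$. Hence $\mathcal R_0(Z)\ge\psi_*-2D_n$. On the other hand, $\theta=\mathbf e_1/b$ gives $\mathbb E\mathcal R_0(X^{1,b})\le\frac12+\frac1b$. The gap is positive for large $\alpha$ and $b$.

(c) We have $\mathcal E_\kappa(Z)\ge\mathbb P(\xi\le\kappa)-D_n$, and $\mathbb P(\xi\le\kappa)>\frac12$. Taking $\theta=\mathbf e_1$ gives
$$\mathbb E\,\mathcal E_\kappa(X^{1,b})\le\tfrac12\big[\mathbb P(\xi\le\kappa-b)+\mathbb P(\xi\le\kappa+b)\big],$$
which tends to $\frac12$ as $b\to\infty$. The gap is again positive for large $\alpha$ and $b$. ∎
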